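# Second-order minimaxity of large-deviations probabilities in nonparametric regression with $L_2$ loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gaussian regression the minimax probability of an $L_2$ error larger than $c$ has leading exponent $-nc^2/(2\sigma^2)$, as for one unknown constant. We find the next term for several classes that are closed under addition of constants. For convex hulls of polynomially many bounded functions and fixed $c$, it is the logarithm of the Wills functional up to $O(\log n)$, and least squares attains it. For monotone functions with total increase at most $V$ and bounded thresholds $c\gg n^{-1/3}$, it is $(\frac32+o(1))(nV^2/\sigma^2)^{1/3}$. For functions of variation at most $V$, the constant is multiplied by $\kappa^{2/3}$, where $\kappa\tanh\kappa=1$. For discrete Sobolev ellipsoids we find the exact term at all bounded thresholds. For Hölder classes we find its order at fixed thresholds.

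*Key words and phrases.* Large-deviations probabilities, minimax risk, isotonic regression, total variation, Wills functional, exact asymptotics.

## 1. Introduction

Suppose that a function $f$ on $[0,1]$ is observed as

$$Y_i=f(i/n)+\xi_i,\qquad i=1,\dots,n, \tag{1}$$

with independent $N(0,\sigma^2)$ errors. Write $\|g\|_n^2=n^{-1}\sum_i g(i/n)^2$. For a class $\Sigma$ and a threshold $c>0$, define $\Gamma_n(\Sigma,c)$ by

$$\inf_{\hat f}\sup_{f\in\Sigma}P_f\big(\|\hat f-f\|_n>c\big)=\exp\Big(-\frac{nc^2}{2\sigma^2}+\Gamma_n(\Sigma,c)\Big). \tag{2}$$

Korostelev (1996) proposed judging estimators by such probabilities. He found their exponents over Hölder classes for the error at a point and in the sup-norm. He also remarked that in the $L_2$-norm the exponent is the parametric one, whatever the smoothness. The leading term in (2) thus says nothing about the class, and the whole cost of estimating a function instead of a number lies in $\Gamma_n$. Our purpose is to find this cost.

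Section 2 treats polytopes with a free intercept. When the number of vertices is moderate, $\Gamma_n$ is essentially the logarithm of the Wills functional of the class, and least squares attains it.

Section 3 contains the main result. For monotone functions, and for functions of bounded variation, with variation at most $V$,

$$\Gamma_n=\Big(\frac32+o(1)\Big)\Big(\frac{\kappa^2nV^2}{\sigma^2}\Big)^{1/3},$$

provided that $c$ stays bounded and $n^{1/3}c\to\infty$. Here $\kappa=1$ in the first case and $\kappa=1.1996\ldots$ in the second. We also show that a term of order $n^{1/3}$ is already present, for fixed $c$, in the two-parameter change-point model.

Section 4 gives the exact asymptotics for discrete Sobolev ellipsoids, a large-deviations counterpart of the theorem of Pinsker (1980). It also shows that, for fixed $c$, $\Gamma_n$ has order $n^{1/(2\gamma+1)}$ on Korostelev's classes of smoothness $\gamma$.

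The general first-order theory of the criterion is due to Puhalskii and Spokoiny (1998). Ma, Verchand and Samworth (2024) found minimax quantiles up to constant factors in several problems, including isotonic regression. That precision does not detect $\Gamma_n$. El Hanchi, Maddison and Erdogdu (2024) obtained exact minimax quantiles in linear models. For monotone functions and fixed $c$, the deviation inequalities of Bellec (2018) give $\Gamma_n=O(n^{2/3})$. We know of no earlier determination of the second term for a nonparametric class.

Mourtada (2023) identified the logarithm of the Wills functional with the minimax regret in Gaussian universal coding. Grünwald and Mehta (2019) bounded estimation errors from above by such regrets. Pathak and Zhivotovskiy (2026) related intrinsic volumes to Gaussian widths and projections.

Gao and Vitale (2001) computed the intrinsic volumes of the set of monotone functions in continuous time; see also Kabluchko and Zaporozhets (2016). The number $3/2$ can be read from their formula. Its meaning as a minimax constant, and the computation for bounded variation, appear to be new.

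## 2. Second-order minimaxity over polytopes

Put $\theta_i=f(i/n)/\sigma$, $y_i=Y_i/\sigma$ and $r=c\sqrt n/\sigma$. Then $y\sim N(\theta,I_n)$, the class becomes a set $\Theta\subset\mathbb R^n$, and $\Gamma_n$ equals

$$\Gamma(\Theta,r)=\frac{r^2}{2}+\log\inf_{\hat\theta}\sup_{\theta\in\Theta}P_\theta(|\hat\theta-\theta|>r),$$

where $|\cdot|$ is the Euclidean norm. Let $e_0=n^{-1/2}(1,\dots,1)$ and $H=e_0^\perp$. The standard normal density is $\varphi$, and its distribution function is $\Phi$.

For a compact convex set $K$ in a $d$-dimensional Euclidean space, put

$$W(K)=(2\pi)^{-d/2}\int\exp\big(-\operatorname{dist}(y,K)^2/2\big)\,dy .$$

This is the Wills functional of $K/\sqrt{2\pi}$, that is, the sum of its intrinsic volumes [Hadwiger (1975)]. We use only the integral. It does not depend on the ambient space, and it is multiplicative over orthogonal products.

Also, $W(PK)\le W(K)$ for every orthogonal projection $P$. Indeed, if $a\in K$ and $Pa$ is the point of $PK$ nearest to $Py$, then

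$$\operatorname{dist}(y,K)^2\le\operatorname{dist}(Py,PK)^2+|(I-P)(y-a)|^2,$$

and it suffices to integrate first over $(I-P)y$.

Set $C_1(r)=1$, and $C_k(r)=2(1+r^2)^{k/2}$ for $k\ge2$.

**Theorem 1.** *Let $E$ be a $k$-dimensional subspace containing $e_0$. Let $K\subset E^\perp$ be the convex hull of $N$ points, with diameter $\Delta$. For every $r>0$,*

$$-\Big\lceil\frac{4\Delta^2}{r^2}\Big\rceil\log N-\log\big(7(r+2)^2\big)\le\Gamma(K+E,r)-\log W(K)\le\log C_k(r).$$

*The upper bound is achieved by least squares over $K+E$.*

The proof uses three lemmas, which will also serve in later sections.

**Lemma 1.** *Let $E$ be a subspace of dimension $k\ge1$, let $K\subset E^\perp$ be compact and convex, and let $\hat\theta$ be the projection of $y$ on $K+E$. For every $\theta\in\mathbb R^n$,*

$$P_\theta(|\hat\theta-\theta|>r)\le C_k(r)\,W(K)\exp\Big(\frac{\operatorname{dist}(\theta,K+E)^2-r^2}{2}\Big).$$

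*Proof.* Work first in $E^\perp$, keeping the letters $y$ and $\theta$ for the components in this space. Let $a$ be the projection of $y$ on $K$, and let $\theta-v$ be that of $\theta$. Since $\langle y-a,\theta-v-a\rangle\le0$,

$$|a-\theta|^2-|y-\theta|^2=-|y-a|^2+2\langle y-a,\theta-a\rangle\le|v|^2-|y-v-a|^2 .$$

The right-hand side is at most $|v|^2-\operatorname{dist}(y-v,K)^2$. Integration gives

$$E_\theta e^{|a-\theta|^2/2}\le W(K)e^{|v|^2/2}.$$

The full squared error is $|a-\theta|^2$ plus an independent $\chi^2_k$ variable. For $k=1$ use the bound $P(\chi_1^2>x)\le e^{-x/2}$, valid for all real $x$. For $k\ge2$ apply the exponential Markov inequality with parameter $\lambda/2$, where $\lambda=r^2/(1+r^2)$. □

For lower bounds, the intercept converts the probability into a truncated exponential moment.

**Lemma 2.** *Let $\pi$ be a probability measure on $H$ such that $\theta+te_0\in\Theta$ for $\pi$-almost all $\theta$ and all $|t|\le r+2$. Put*

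$$G(\pi)=\inf_{\tilde\theta}\int E_\theta\exp\Big(\frac12\min\{|\tilde\theta-\theta|^2,r^2\}\Big)\pi(d\theta),$$

*where $\tilde\theta$ ranges over $H$-valued estimators based on the component of $y$ in $H$. Then*

$$\Gamma(\Theta,r)\ge\log G(\pi)-\log\big(7(r+2)^2\big).$$

*Proof.* Let the parameter be $\theta+te_0$, with $\theta\sim\pi$ and $t$ independent and uniform on $[-r-2,r+2]$. Write $y=y'+se_0$, and write an arbitrary estimator as $\tilde\theta+\tilde te_0$.

Fix $\theta$, $y'$ and $s\in[-1,1]$, and put $\rho^2=(r^2-|\tilde\theta-\theta|^2)_+$. The error exceeds $r$ if $t$ lies on the side of $s$ opposite to $\tilde t$ and

$$\rho<|t-s|\le\rho+(1+r)^{-1}.$$

All these $t$ satisfy $|t|\le r+2$. The integral of $\varphi(s-t)$ over them is at least

$$\frac{\varphi(\rho)}{e(1+r)}\ge\frac{e^{-\rho^2/2}}{7(1+r)}.$$

For each fixed $s$, the average of $e^{-\rho^2/2}$ over $y'$ and $\theta$ is at least $e^{-r^2/2}G(\pi)$. Integrate over $s\in[-1,1]$ and divide by $2(r+2)$. □

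Call a finite set $S\subset K$ a *barycentric $r$-net* if every $a\in K$ is a convex combination of points of $S$ lying within distance $r$ of $a$.

**Lemma 3.** *Let $K\subset H$ be compact and convex, and let $\pi$ be uniform on a barycentric $r$-net $S$ of $K$. Then $G(\pi)\ge W(K)/|S|$.*

*Proof.* Fix $y\in H$ and a value $\tilde\theta$. Let $a$ be the projection of $y$ on $K$. Write $a$ as a combination, with positive weights, of points $s_j\in S$ with $|s_j-a|\le r$.

The numbers $\langle y-a,s_j-a\rangle$ are nonpositive and have weighted mean zero, so they all vanish. Hence

$$|y-s_j|^2=|y-a|^2+|s_j-a|^2\quad\text{for every }j.$$

For at least one $j$ we have $\langle\tilde\theta-a,s_j-a\rangle\le0$, and then $|\tilde\theta-s_j|\ge|s_j-a|$. For this $j$,

$$\min\{|\tilde\theta-s_j|^2,r^2\}-|y-s_j|^2\ge-\operatorname{dist}(y,K)^2 .$$

Keep only this term in the sum over $S$, and integrate over $y$. □

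*Proof of Theorem 1.* The upper bound is Lemma 1. For the lower bound we may assume $\Delta>0$. Let $M=\lceil4\Delta^2/r^2\rceil$, and let $S$ consist of the averages of $M$ of the given points, with repetitions allowed. Then $|S|\le N^M$. By Lemmas 2 and 3, it suffices to show that $S$ is a barycentric $r$-net.

By the separation theorem, we must find, for each $a\in K$ and each vector $u$, a point $s\in S$ such that

$$|s-a|\le r,\qquad\langle s,u\rangle\le\langle a,u\rangle .$$

We use a one-sided form of Maurey's sampling argument [Pisier (1981)].

Write $a=\int_0^1q(x)\,dx$, where $q$ takes values among the $N$ points and $\langle q(x),u\rangle$ is nondecreasing. Draw $U_j$ independently and uniformly from $[(j-1)/M,j/M)$. The average $M^{-1}\sum_jq(U_j)$ has mean $a$ and mean squared deviation at most $\Delta^2/M$. Fix a realization within $\Delta/\sqrt M$ of $a$, and replace its last term $q(U_M)$ by $q(0)$.

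The resulting average $s$ is within $\Delta/\sqrt M+\Delta/M\le r$ of $a$. The arguments $0,U_1,\dots,U_{M-1}$ do not exceed the left endpoints of the $M$ successive intervals. Monotonicity therefore gives $\langle s,u\rangle\le\langle a,u\rangle$. □

**Example.** Let $\|g_j\|_n\le1$ for $j\le N$, with $N$ at most polynomial in $n$. Let $\Sigma$ consist of the functions $p+\sum_j\beta_jg_j$ with $\sum_j|\beta_j|\le V$, where $p$ ranges over a space of fixed dimension containing the constants. One may also require $\beta_j\ge0$. After projecting out $p$ we obtain a polytope $K$ with $\Delta/r\le2V/c$. Thus, for fixed $c$, $V$ and $\sigma$,

$$\Gamma_n(\Sigma,c)=\log W(K)+O(\log n).$$

The worst-case error probability of least squares is therefore within a polynomial factor of the minimax one. This covers convex functions whose slope increases by at most $V$, the locally adaptive splines of Mammen and van de Geer (1997) with knots at the design points, and the constrained Lasso with an intercept and arbitrary normalized design.

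## 3. Second-order minimaxity over monotone and bounded variation classes

Let $\mathcal B(V)$ be the class of functions on $[0,1]$ with total variation at most $V$. Let $\mathcal M(V)$ be its subclass of nondecreasing functions.

**Theorem 2.** *Fix $V,\sigma>0$. Let $c_n$ be bounded, with $n^{1/3}c_n\to\infty$. For $\Sigma=\mathcal M(V)$ and for $\Sigma=\mathcal B(V)$,*

$$\Gamma_n(\Sigma,c_n)=\Big(\frac32+o(1)\Big)\Big(\frac{\kappa^2nV^2}{\sigma^2}\Big)^{1/3}.$$

*Here $\kappa=1$ for $\mathcal M(V)$, and $\kappa$ is the positive root of $\kappa\tanh\kappa=1$ for $\mathcal B(V)$. In both cases least squares over $\Sigma$ attains this value.*

We treat both cases together. The first task is to evaluate the Wills functional.

For $\theta\in\mathbb R^m$ let $J(\theta)=\sum_i|\theta_{i+1}-\theta_i|$. In the monotone case set $J(\theta)=\infty$ unless $\theta$ is nondecreasing. Let $H_m$ be the space of vectors with zero sum, and put

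$$K_m(v)=\{\theta\in H_m:J(\theta)\le v\}.$$

For $\mu>0$, define the penalized integral

$$Z(\mu)=(2\pi)^{-(m-1)/2}\int_{H_m}\exp\Big(-\min_\theta\big\{\tfrac12|y-\theta|^2+\mu J(\theta)\big\}\Big)dy .$$

Let $I=(-\infty,\mu)$ in the monotone case and $I=(-\mu,\mu)$ in the other. Its boundary $\partial I$ is $\{\mu\}$ or $\{-\mu,\mu\}$. Let $q_\ell(x,x')$ be the density at $x'$, after $\ell$ steps, of a standard Gaussian random walk that starts at $x$ and stays in $I$ at all intermediate times. It is symmetric in $x$ and $x'$.

**Lemma 4.** *With $x_0=x_{k+1}=0$ and all $\ell_j\ge1$,*

$$Z(\mu)=\sqrt{\frac{2\pi}{m}}\sum_{k\ge0}\mu^{-k}\sum_{\ell_0+\dots+\ell_k=m}\ \sum_{x_1,\dots,x_k\in\partial I}\ \prod_{j=0}^k\ell_j\,q_{\ell_j}(x_j,x_{j+1}). \tag{3}$$

*Proof.* Let $X_i=\sum_{j\le i}(\theta_j-y_j)$. The subgradient condition says that $\theta$ is the minimizer exactly when $X_m=0$, all $X_i$ lie in $\bar I$, and

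$$X_i=\mu\operatorname{sign}(\theta_{i+1}-\theta_i)$$

at each jump of $\theta$. This is the familiar taut string description [Mammen and van de Geer (1997)].

Split $H_m$ according to the positions and signs of the jumps. Consider a region with $k$ jumps, separating constant pieces of lengths $\ell_0,\dots,\ell_k$. Use as coordinates the jump sizes $b_1,\dots,b_k$ and the values $X_i$ away from the jumps.

To find the Jacobian, note that Lebesgue measure on $H_m$ is $\sqrt m$ times Lebesgue measure in the partial sums of $y$. Away from the jumps, replacing these sums by the $X_i$ is a triangular change of variables with unit absolute determinant. At the jumps, the sums differ by constants from those of $\theta$. Up to sign, the latter are mapped to $(b_j)$ by the tridiagonal matrix with diagonal entries $\ell_{j-1}^{-1}+\ell_j^{-1}$ and off-diagonal entries $-\ell_j^{-1}$. By induction its determinant is $m/\prod_j\ell_j$. The Jacobian is therefore $m^{-1/2}\prod_j\ell_j$.

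The minimum in the exponent equals $\frac12\sum_i(X_i-X_{i-1})^2+\mu\sum_j|b_j|$. Integration over the $b_j$ gives $\mu^{-k}$. Integration over the $X_i$ gives $(2\pi)^{m/2}\prod_jq_{\ell_j}(x_j,x_{j+1})$. □

By symmetry, summation over signs in (3) gives each interior piece the weight

$$p(\ell)=\frac{\ell}{\mu}\sum_{x\in\partial I}q_\ell(\mu,x).$$

**Lemma 5.** *Fix $s>0$ and put $\alpha=s^2/(2\mu^2)$. As $\mu\to\infty$,*

$$T_\mu(s):=\sum_{\ell\ge1}p(\ell)e^{-\alpha\ell}\ \longrightarrow\ \begin{cases}1/s&\text{in the monotone case},\\[1mm] \dfrac{\tanh s}{s}+\dfrac1{\cosh^2s}&\text{in the bounded variation case}.\end{cases}$$

*In both cases the limit is strictly decreasing in $s$ and equals $1$ at $s=\kappa$.*

*Proof.* A Gaussian bridge of $\ell$ steps is negative at all intermediate times with probability $1/\ell$, because exactly one cyclic shift of its increments has this property. In the monotone case this gives

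$$T_\mu(s)=\mu^{-1}\sum_{\ell\ge1}(2\pi\ell)^{-1/2}e^{-\alpha\ell}\to1/s .$$

In the other case put

$$g(x)=\sum_{\ell\ge1}e^{-\alpha\ell}q_\ell(x,\mu),\qquad h(x)=g(x)+g(-x).$$

Splitting a path at each of its $\ell-1$ intermediate times gives

$$\mu T_\mu(s)=h(\mu)+\int_Igh=h(\mu)+\frac12\int_Ih^2 . \tag{4}$$

We shall show that $h$ is bounded uniformly in $\mu$ and that

$$h(\mu z)\to\sqrt2\,\frac{\cosh(sz)}{\cosh s},\qquad|z|<1. \tag{5}$$

The stated limit then follows from (4) by bounded convergence.

*The half-line.* For $x\ge0$, let $\psi(x)$ be the sum over $\ell\ge1$ of the densities at $x$ of the walk that starts at $0$ and is positive at intermediate times. We use three facts from Feller (1971, Sections XII.2, XVIII.5 and XI.3):

- By duality, $\psi$ is the renewal density of the ascending ladder heights.
- For continuous symmetric steps of unit variance, the mean ladder height is $1/\sqrt2$.
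- If the step density of a renewal process is bounded and decreasing, the renewal density is bounded and tends to the reciprocal of the mean.

The ladder height has density $\varphi(x)+\int_0^\infty\psi(t)\varphi(x+t)\,dt$. This is decreasing, and its value at zero is $\sum_\ell\ell^{-1}(2\pi\ell)^{-1/2}<\infty$. Hence $\psi$ is bounded and $\psi(x)\to\sqrt2$.

*Near the boundary.* Since $g(\mu-x)\le\psi(x)$, we have $h\le2\sup\psi$. The equation

$$h(x)=e^{-\alpha}\Big(\varphi(\mu-x)+\varphi(\mu+x)+\int_I\varphi(x-t)h(t)\,dt\Big)$$

then shows that $h$ is Lipschitz, uniformly in $\mu$.

For fixed $x\ge0$, monotone convergence gives $g(\mu-x)\to\psi(x)$. Moreover,

$$g(x-\mu)\le P_{\mu-x}\big(\text{the walk enters }(-\infty,0]\text{ before }[\mu,\infty)\big)\sup\psi+\varphi(\mu)\sum_{\ell\ge1}e^{-\alpha\ell},$$

where entrance times are counted from time $1$. Both terms tend to zero. We can therefore choose $D\to\infty$ with $D=o(\mu)$ and

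$$\sup_{0\le x\le D}|h(\mu-x)-\psi(x)|\to0 .$$

*The interior.* Start the walk $X_i$ at $\mu z$, and let $\tau$ be the first time at which $|X_i|\ge\mu-D$. By the Markov property,

$$h(\mu z)=E\big[e^{-\alpha\tau}h(X_\tau);\,|X_\tau|<\mu\big]+E\sum_{i<\tau}e^{-\alpha(i+1)}\big(\varphi(\mu-X_i)+\varphi(\mu+X_i)\big).$$

Compare each summand in the last term with the conditional probability that $\tau=i+1$. This bounds the last term by

$$\sup_{d\ge0}\frac{\varphi(d+D)}{1-\Phi(d)}\to0 .$$

The overshoot $|X_\tau|-(\mu-D)$ is stochastically smaller than the absolute value of a standard normal variable. Thus $|X_\tau|<\mu$ with probability tending to one, and $h(X_\tau)\to\sqrt2$ in probability. Also $\cosh(sX_\tau/\mu)\to\cosh s$ in mean.

Optional stopping for the martingale $e^{-\alpha i}\cosh(sX_i/\mu)$ now gives $Ee^{-\alpha\tau}\to\cosh(sz)/\cosh s$. This proves (5). Finally, $\tanh s/s+\cosh^{-2}s=1$ is equivalent to $s\tanh s=1$. □

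**Lemma 6.** *Let $m\to\infty$, and let $v=v_m$ satisfy $\mu_m:=(m/v)^{1/3}\to\infty$. Put $\Lambda=(mv^2)^{1/3}$. If $\mu_m\le m^{2/5}$, then*

$$\log W(K_m(v))\le\big(\tfrac32\kappa^{2/3}+o(1)\big)\Lambda .$$

*If $\mu_m\le m^{1/5}$, the reverse inequality also holds.*

*Proof.* Note that $\Lambda=\mu_mv=m/\mu_m^2$. We first estimate $Z(\mu)$ at $\mu=x\mu_m$, for fixed $x>0$. Let $Z_0(j)$ be the sum of $\prod_ip(\ell_i)$ over all compositions of $j$, with $Z_0(0)=1$.

Take $s>\kappa$ and $\alpha=s^2/(2\mu^2)$. Eventually $T_\mu(s)\le1$, and induction gives $Z_0(j)\le e^{\alpha j}$. Each end piece in (3) has at most $m$ possible lengths and weight at most $m$. Hence $Z(\mu)\le Cm^4e^{\alpha m}$. If $\mu_m\le m^{2/5}$, it follows that

$$\limsup\Lambda^{-1}\log Z(x\mu_m)\le\frac{\kappa^2}{2x^2}. \tag{6}$$

Next take $s<\kappa$, so that $\lim T_\mu(s)>1$. The terms of $T_\mu(s)$ with $\ell>A\mu^2$ sum to at most $e^{-3As^2/8}T_\mu(s/2)$. So, for a large fixed $A$ and all large $m$, there is a probability distribution on the integers $1\le\ell\le A\mu^2$ whose masses are at most $p(\ell)e^{-\alpha\ell}$.

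The renewal process with this step law must visit the interval $(m-2-A\mu^2,m-2]$. Some $j$ in this interval therefore has $Z_0(j)\ge e^{\alpha j}/m$. Fill the remaining length with pieces of length one. Such an interior piece has weight at least $\varphi(0)/\mu$, and each of the two end pieces has weight $\varphi(\mu)$. We obtain

$$\log Z(\mu)\ge\alpha m-O(\mu^2\log\mu+\log m).$$

If $\mu_m\le m^{1/5}$, this gives

$$\liminf\Lambda^{-1}\log Z(x\mu_m)\ge\frac{\kappa^2}{2x^2}. \tag{7}$$

It remains to pass from the penalty to the constraint. Put $\omega(t)=\log W(K_m(t))$. The minimum in the definition of $Z$ equals $\min_{t\ge0}\{\frac12\operatorname{dist}(y,K_m(t))^2+\mu t\}$, and the distance is nonincreasing in $t$. Hence, for all $\mu>0$,

$$e^{\omega(v)-\mu v}\le Z(\mu)\le\mu\int_0^\infty e^{\omega(t)-\mu t}\,dt . \tag{8}$$

The left inequality and (6), with $x=\kappa^{2/3}$, give the upper bound.

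The function $\operatorname{dist}(y,K_m(t))$ is jointly convex in $(y,t)$. Marginals of log-concave functions are log-concave [Prékopa (1973)], so $\omega$ is concave. Let $\omega'(v)\ge0$ be its right derivative, and take $\mu=\omega'(v)+1/v$. Bounding $\omega$ by its tangent in (8), we get

$$\omega(v)\ge\mu v-1-\log(\mu v)+\log Z(\mu).$$

Pass to a subsequence along which $\mu/\mu_m\to x\in[0,\infty]$. The function $Z$ is nonincreasing and at least $1$, so (7) yields

$$\liminf\frac{\omega(v)}{\Lambda}\ge x+\frac{\kappa^2}{2x^2}\ge\frac32\kappa^{2/3}.$$

The middle expression is read as $\infty$ when $x=0$ or $x=\infty$. □

*Proof of Theorem 2.* Here $\Theta=K_n(V/\sigma)+\mathbb Re_0$. The upper bound follows from Lemma 1 and Lemma 6 with $m=n$ and $v=V/\sigma$.

For the lower bound we restrict the jumps to a coarse grid. Put

$$\varepsilon=\max\Big\{\frac1{n^{1/3}c_n},\frac1{\log n}\Big\},\qquad\ell=\lceil\varepsilon n^{2/3}\rceil,\qquad m=\lfloor n/\ell\rfloor .$$

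Take as atoms the zero vector and the steps $(V/\sigma)\mathbf 1\{i>j\ell\}$, $1\le j<m$. For $\mathcal B(V)$ include their negatives. Project the atoms on $H$, and let $K$ be their convex hull.

Project $K$ further on the space of zero-sum vectors that are constant on each of the first $m$ blocks of length $\ell$ and vanish afterwards. The image is isometric to $K_m(v)$, with $v=\sqrt\ell\,V/\sigma$. We have $mv^2\sim nV^2/\sigma^2$ and $\mu_m\asymp\varepsilon^{-1/2}$. Thus $\mu_m\to\infty$ and $\mu_m=O(\sqrt{\log n})$, and Lemma 6 gives

$$\log W(K)\ge\big(\tfrac32+o(1)\big)(\kappa^2nV^2/\sigma^2)^{1/3}. \tag{9}$$

Let $S$ be the set of averages of $M=\lceil2V/c_n\rceil$ projected atoms. We claim that it is a barycentric $r$-net.

Write a convex combination of the unprojected atoms as $a=\int_0^1q(x)\,dx$. Arrange that $q$ runs first through the positive steps in order of location, then through the negative steps in order of location, and finally takes the value zero. For $U$ uniform on $[0,1)$, the vector

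$$s=\frac1M\sum_{j=0}^{M-1}q\Big(\frac{j+U}{M}\Big)$$

has mean $a$. Each coordinate of $q$ is $V/\sigma$ times a difference of two indicators of intervals. Therefore $|s_i-a_i|\le2V/(\sigma M)\le c_n/\sigma$ for every $U$ and $i$. Hence $|s-a|\le r$, and projection on $H$ proves the claim.

Finally, $M=O(\varepsilon n^{1/3})$ and $m=O(n^{1/3}/\varepsilon)$, so

$$\log|S|\le\log\binom{2m+M}{M}=O\big(n^{1/3}\varepsilon\log(1/\varepsilon)\big)=o(n^{1/3}).$$

Lemmas 2 and 3, together with (9), finish the proof. □

Lemmas 2 and 3 require only the net and its shifts to lie in the class. Its convex hull need not. We apply this to the change-point family

$$\mathcal C(V)=\big\{b+V\mathbf 1\{t>\tau\}:b\in\mathbb R,\ \tau\in[0,1]\big\}.$$

**Theorem 3.** *For fixed $c,V,\sigma>0$, we have $\Gamma_n(\mathcal C(V),c)\asymp n^{1/3}$. If $c\ge V/2$, then*

$$\Gamma_n(\mathcal C(V),c)=\big(\tfrac32+o(1)\big)(nV^2/\sigma^2)^{1/3},$$

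*as for the whole class $\mathcal M(V)$.*

*Proof.* The upper bound follows from $\mathcal C(V)\subset\mathcal M(V)$.

For the lower bound use the preceding monotone construction with $\varepsilon=1/\log n$. Let $S$ be the set of projected atoms, so that $|S|\le n$. Modulo constants, any two atoms differ by $V/\sigma$ on some fraction $\delta$ of the coordinates. Their projections are then at squared distance

$$\frac{nV^2}{\sigma^2}\,\delta(1-\delta)\le\frac{nV^2}{4\sigma^2}.$$

If $c\ge V/2$, then $K$ has diameter at most $r$, and $S$ is a barycentric $r$-net. Apply Lemmas 2 and 3 and (9).

If $c<V/2$, keep only the first $m=\lfloor nc^2/(V^2\ell)\rfloor$ blocks. The diameter is again at most $r$, and now $mv^2\sim nc^2/\sigma^2$. The same argument gives the lower bound $(\frac32+o(1))(nc^2/\sigma^2)^{1/3}$. □

## 4. Second-order minimaxity over Sobolev and Hölder classes

Let $e_0,\dots,e_{n-1}$ be the orthonormal cosine basis of $\mathbb R^n$, with $e_j(i)$ proportional to $\cos(\pi j(i-\frac12)/n)$. Put

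$$f_j=n^{-1/2}\sum_if(i/n)e_j(i),\qquad a_j=\Big(2n\sin\frac{\pi j}{2n}\Big)^\gamma .$$

The discrete Sobolev class $\mathcal S(\gamma,L)$ is defined by $\sum_ja_j^2f_j^2\le L^2$. For $\gamma=1$ this condition reads $n\sum_i\big(f(\frac{i+1}n)-f(\frac in)\big)^2\le L^2$.

For $0\le\lambda\le1$, define

$$w_\lambda(x)=\frac{1-x\sqrt{1-\lambda+\lambda x^2}}{1+\lambda x^2}\quad(0\le x\le1),\qquad w_\lambda(x)=0\quad(x>1).$$

At $\lambda=0$ this is Pinsker's filter $(1-x)_+$. At $\lambda=1$ it is $(1-x^2)_+/(1+x^2)$. With $w=w_\lambda(t^\gamma)$, set

$$D(\lambda)=\frac1\pi\int_0^1\frac{w(1-w)}{1-\lambda w}\,dt,\qquad F(\lambda)=\Big(\gamma+\frac12\Big)\lambda\,D(\lambda)^{2\gamma/(2\gamma+1)} .$$

The function $D$ is positive and continuous on $[0,1]$.

**Theorem 4.** *Fix $\gamma,L,\sigma>0$, and put $\nu=(nL^2/\sigma^2)^{1/(2\gamma+1)}$. For every bounded positive sequence $c_n$,*

$$\Gamma_n(\mathcal S(\gamma,L),c_n)=\min_{0\le\lambda\le1}\Big\{(1-\lambda)\frac{nc_n^2}{2\sigma^2}+F(\lambda)\nu\Big\}+o(\nu),$$

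*and linear estimators attain this value. In particular, if $nc_n^2/\nu\to\infty$, then*

$$\frac{\Gamma_n}{\nu}\to\Big(\gamma+\frac12\Big)\Big(\frac1\pi\int_0^1\frac{1-t^{2\gamma}}{1+t^{2\gamma}}\,dt\Big)^{2\gamma/(2\gamma+1)} .$$

The lower bound combines Pinsker's Gaussian prior with an exponential tilt of the observations. Such tilts are familiar in robust and risk-sensitive estimation [Levy and Nikoukhah (2004)].

*Proof.* Use coordinates in the basis $(e_j)$, so that the constraint is $\sum_ja_j^2\theta_j^2\le\nu^{2\gamma+1}$. Passing to subsequences, assume that $r^2/\nu\to z\in[0,\infty]$. All sums below are over $j\ge1$.

For $0<x<1$, the number $w=w_\lambda(x)$ satisfies

$$(1-w)^2=x^2(1-\lambda w^2),\qquad\frac{d\log x}{dw}=-\frac{1-\lambda w}{(1-w)(1-\lambda w^2)} .$$

Integration by parts therefore gives

$$-\frac1{2\pi}\int_0^1\log\big(1-\lambda w_\lambda(t^\gamma)^2\big)\,dt=\gamma\lambda D(\lambda). \tag{10}$$

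Fix $\eta\in(0,1]$, and put

$$b=\eta\nu D(\lambda)^{-1/(2\gamma+1)},\qquad x_j=a_j/b^\gamma,\qquad w_j=w_\lambda(x_j).$$

Only indices $j=O(\nu)$ have $w_j\ne0$, and for them $x_j\sim(\pi j/b)^\gamma$ uniformly. Let $X=\sum_j(w_jy_j-\theta_j)^2$. A Gaussian integration gives

$$\log E_\theta e^{\lambda X/2}=-\frac12\sum_j\log(1-\lambda w_j^2)+\frac\lambda2\sum_j\min(x_j^2,1)\,\theta_j^2 . \tag{11}$$

The first term is a Riemann sum for a monotone integrable function. By (10) it equals $b\gamma\lambda D(\lambda)+o(\nu)$.

*Upper bound.* Take $\eta=1$. On the ellipsoid, (11) is at most

$$b\gamma\lambda D(\lambda)+\frac{\lambda\nu^{2\gamma+1}}{2b^{2\gamma}}+o(\nu)=F(\lambda)\nu+o(\nu).$$

Estimate $\theta_0$ by $y_0$ and the other coordinates by $w_jy_j$. Since $P(\chi_1^2>x)\le e^{-\lambda x/2}$ for all real $x$, we obtain

$$\Gamma_n\le(1-\lambda)r^2/2+F(\lambda)\nu+o(\nu).$$

If $z<\infty$, choose $\lambda$ to minimize $(1-\lambda)z/2+F(\lambda)$. If $z=\infty$, choose $\lambda=1$; the minimum in the theorem is then $F(1)\nu+o(\nu)$ by continuity of $F$.

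*Lower bound.* Fix $0<\lambda<1$ and $\eta<1$. Define a joint law $Q$ of the components of $\theta$ and $y$ in $H$ as follows. The $\theta_j$ are independent centered Gaussian variables with variances

$$\tau_j^2=\frac{w_j(1-\lambda w_j^2)}{(1-w_j)(1-\lambda w_j)} .$$

Given $\theta$, the law of $y$ has density $\mathcal L=e^{\lambda X/2}/E_\theta e^{\lambda X/2}$ with respect to $P_\theta$.

Completing the square shows that, under $Q$ and given $y$, the $\theta_j$ are independent and Gaussian, with means $w_jy_j$ and variances

$$\frac{w_j}{1-\lambda w_j}\le\frac1{1-\lambda}.$$

Also $x_j^2\tau_j^2=w_j(1-w_j)/(1-\lambda w_j)\le1$. Put

$$z_\lambda=\frac{D(\lambda)^{-1/(2\gamma+1)}}{\pi}\int_0^1\frac{w_\lambda(t^\gamma)}{1-\lambda w_\lambda(t^\gamma)}\,dt .$$

Chebyshev's inequality and (11) give, in $Q$-probability,

$$\frac{\sum_ja_j^2\theta_j^2}{\nu^{2\gamma+1}}\to\eta^{2\gamma+1}<1,\qquad\frac X\nu\to\eta z_\lambda,\qquad\frac{\log\mathcal L}{\nu}\to\eta\Big(\frac{\lambda z_\lambda}2-F(\lambda)\Big).$$

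For any estimator $\tilde\theta$, let $\zeta$ be the component of $\theta-(w_jy_j)$ along the direction of $\tilde\theta-(w_jy_j)$, with $\zeta=0$ if the latter vector vanishes. Then

$$|\tilde\theta-\theta|^2\ge X-\zeta^2,\qquad E_Q\zeta^2\le(1-\lambda)^{-1}.$$

Hence $|\tilde\theta-\theta|^2\ge(\eta z_\lambda-o(1))\nu$ with $Q$-probability tending to one, uniformly over estimators.

In Lemma 2 take for $\pi$ the law of $\theta$ conditioned on the ellipsoid. Change measure to $Q$, restrict to the events just described, and let $\eta\uparrow1$. This yields

$$\liminf\frac{\Gamma_n}{\nu}\ge\frac{\min(z,z_\lambda)}2-\frac{\lambda z_\lambda}2+F(\lambda). \tag{12}$$

The function $z_\lambda$ is continuous on $(0,1)$ and bounded near $0$. There are three cases:

- If $z=z_\lambda$ for some $\lambda$, the right-hand side of (12) is $(1-\lambda)z/2+F(\lambda)$.
- If $z>z_\lambda$ for all $\lambda$, letting $\lambda\uparrow1$ gives the bound $F(1)$.
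- If $z<z_\lambda$ for all $\lambda$, letting $\lambda\downarrow0$ gives the bound $z/2$.

In each case the bound is at least the limit of the asserted minimum divided by $\nu$. □

A direct computation shows that $2F'(0)$ is Pinsker's constant,

$$(2\gamma+1)^{1/(2\gamma+1)}\Big(\frac{\gamma}{\pi(\gamma+1)}\Big)^{2\gamma/(2\gamma+1)}.$$

We turn to the classes $\Sigma(\gamma,L,B)$ of Korostelev (1996). Their members are bounded by $B$, and their derivative of order $k=\lceil\gamma\rceil-1$ is Hölder with exponent $\gamma-k$ and constant $L$.

**Theorem 5.** *For fixed $\gamma,L,\sigma>0$ and $0<c<B\le\infty$,*

$$\Gamma_n(\Sigma(\gamma,L,B),c)\asymp n^{1/(2\gamma+1)}.$$

*Proof.* Constants in this proof may depend on the fixed parameters.

For a $d$-dimensional ball of radius $\rho$ centered at zero, the squared distance from $y$ to the ball is at least $|y|^2/(1+\rho^2/d)-d$. Its Wills functional is therefore at most $(e(1+\rho^2/d))^{d/2}$.

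Let $E_j$ be the space of vectors that are polynomials of degree at most $k$ on each of the $2^j$ dyadic intervals. Then $\dim E_j\le(k+1)2^j$. By Taylor's formula, every $\theta\in\Theta$ lies within $C\sqrt n\,2^{-j\gamma}$ of $E_j$.

Choose $j_*$ with $2^{j_*}\asymp n^{1/(2\gamma+1)}$. Let $K$ be the product, over $1\le j\le j_*$, of the balls of radius $C\sqrt n\,2^{-(j-1)\gamma}$ in $E_j\ominus E_{j-1}$. Then, for $\theta\in\Theta$,

$$\log W(K)\le C'\sum_{j\le j_*}2^j(1+j_*-j)=O(2^{j_*}),\qquad\operatorname{dist}(\theta,K+E_0)^2=O(2^{j_*}).$$

Lemma 1 gives the upper bound.

For the lower bound take $m=\lfloor\delta n^{1/(2\gamma+1)}\rfloor$ disjoint blocks of $\lfloor n/m\rfloor$ design points. On each block place a copy of a fixed smooth antisymmetric bump, scaled so that the corresponding vector $\theta\in H$ has norm $3$. Its height is of order $\sqrt{m/n}$.

For small $\delta$ and large $n$, every signed sum of the bumps belongs to the class. Since $c<B$, this remains true after adding any constant of size at most $(r+2)\sigma/\sqrt n$. The signed sums are the vertices of a cube of diameter $6\sqrt m\le r$, so they form a barycentric $r$-net of it. Lemmas 2 and 3 give

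$$\Gamma_n\ge m\log\frac{1+6/\sqrt{2\pi}}{2}-O(\log n),$$

and the coefficient of $m$ is positive. □

## 5. Discussion

Theorem 2 can be read as a deviation inequality with two sharp constants. By Lemmas 1 and 6, least squares over $\mathcal M(V)$ or $\mathcal B(V)$ satisfies

$$P_f\Big(\|\hat f-f\|_n^2>(3+o(1))\Big(\frac{\kappa\sigma^2V}{n}\Big)^{2/3}+\frac{2\sigma^2x}{n}\Big)\le e^{-x}\qquad\text{for all }x>0,$$

where the $o(1)$ does not depend on $x$ or on the function $f$ in the class. No estimator satisfies this with the factor $2$ lowered. If the factor $2$ is kept, none satisfies it with the factor $3$ lowered. Korostelev's optimal estimators at a point depend on $c$ and are inconsistent. Here one consistent estimator serves all thresholds covered by the theorem.

Theorem 2 also holds for the integral $L_2$-norm. For the lower bound, restrict $f$ to functions that are constant on the cells $((i-1)/n,i/n]$, and project the estimator on such functions. For the upper bound, extend the least squares fit as a step function. Then $g=\hat f-f$ has variation at most $2V$, so

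$$\Big|\int_0^1g^2-\|g\|_n^2\Big|\le\frac{4V(\|g\|_n+2V)}{n}.$$

This changes the exponent by $O(1)$.

Some restriction on the number of vertices is necessary in Theorem 1. If $K$ is a ball of radius $\rho$ in $H$, Lemma 1 applied to its center gives $\Gamma(K+\mathbb Re_0,r)\le\rho^2/2$. On the other hand, $W(K)$ tends to infinity with the dimension.

All the results concern Gaussian noise and a known class, and all the lower bounds use the freedom to add constants. We have not found the exact constant for Hölder classes. For Lipschitz functions with constant $L$, their inclusion in $\mathcal S(1,L)$ bounds the coefficient of $(nL^2/\sigma^2)^{1/3}$ by $\frac32(\frac12-\frac1\pi)^{2/3}=0.481\ldots$. For $\mathcal M(V)$ and $\mathcal B(V)$, thresholds of exact order $n^{-1/3}$ are not covered, so Theorem 2 does not determine the constant in the quadratic risk.
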